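\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{The Smallest Condition Number of a Real Indefinite Wishart Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be an $L\times N$ matrix of independent real standard normals, with $N\le L<2N$, and let $\nu=L-N+1$. We ask how small the ratio of the extreme eigenvalue moduli of $A=W^TW\Sigma$ can be when the real diagonal matrix $\Sigma$ is chosen after $W$ is known. As $N\to\infty$ the minimum has order $\min\{N/\sqrt\nu,(N/\nu)^{3/2}\}$ in probability, and a matrix of signs attains this order. For square $W$ the order is $N$, whereas the best positive $\Sigma$ gives $N^2$. If $\nu\to\infty$ and $\nu=o(\sqrt N)$, the minimum over sign matrices is asymptotic in probability to $\sqrt{27/(8\ln2)}\,N/\sqrt\nu$. We prove that the signs exist but give no efficient algorithm to find them.
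\end{abstract}

\section*{Problem Statement}

Let $W$ be an $L\times N$ matrix of independent real standard normals, with $N\le L<2N$, and put $\nu=L-N+1$. For a nonsingular real $\Sigma=\diag(x_1,\dots,x_N)$, the eigenvalues $\lambda_i$ of $A=W^TW\Sigma$ are real. The condition number is $\kappa(\Sigma)=\max|\lambda_i|/\min|\lambda_i|$. Movassagh and Edelman \cite{ME} found its distribution for $N=2$ and a fixed indefinite $\Sigma$, and proposed the extension to $N$ columns. With two columns, a $\Sigma$ that is allowed to depend on $W$ can make $\tr A=0$, and then $\kappa=1$. How small can $\kappa$ be made with $N$ columns?

Let $\kappa_{\rm real}$, $\kappa_{\rm pos}$ and $\kappa_{\rm sign}$ be the infima of $\kappa(\Sigma)$ over all nonzero real $x_i$, over positive $x_i$, and over $x_i=\pm1$. Throughout, $N\to\infty$ and $\nu\in[1,N]$ may depend on $N$. We write $X\asymp_P x$ if both $X/x$ and $x/X$ are bounded in probability.

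\begin{theorem}
For every such sequence $\nu$,
\[
\kappa_{\rm real}\asymp_P\kappa_{\rm sign}\asymp_P\min\left\{\frac{N}{\sqrt\nu},\Big(\frac N\nu\Big)^{3/2}\right\},
\qquad \kappa_{\rm pos}\asymp_P\Big(\frac N\nu\Big)^2 .
\]
\end{theorem}

\begin{theorem}
If $\nu\to\infty$ and $\nu=o(\sqrt N)$, then in probability
\[
\frac{\sqrt\nu}{N}\,\kappa_{\rm sign}\longrightarrow\sqrt{\frac{27}{8\ln2}}=2.206\ldots
\]
\end{theorem}

The order $N^2$ for $L=N$ and $\Sigma=I$ is classical \cite{Ed}. Forrester, Ipsen and Liu \cite{FIL} found the joint eigenvalue density for complex $W$ and any fixed $\Sigma$. The literature on optimal diagonal preconditioning, for instance \cite{Qu}, takes $\Sigma$ positive. To our knowledge the minimum over indefinite $\Sigma$ has not been studied.

Keeping the eigenvalues away from zero is a discrepancy problem. It asks for signs that make $\|\sum x_iv_iv_i^T\|$ small, where the $v_i$ are the columns of $(W^TW)^{-1/2}$. The worst-case bound $4\|\sum|v_i|^2v_iv_i^T\|^{1/2}$ of Kyng, Luh and Song \cite{KLS} leads only to $(N/\nu)^{3/2}$, up to logarithms. The average-case results of \cite{KZ,Ma} concern independent summands, while our $v_i$ are nearly parallel when $\nu$ is small. We borrow the first and second moment strategy from \cite{APZ,Ma}. The use of concentration to pass from positive to high probability also appears in \cite{Al,Ma}.

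\section*{Reduction to a Gaussian Quadratic Form}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The letters $c,C$ denote positive constants, and ``w.h.p.'' means with probability tending to one.

Let $W^TW=UD^{-2}U^T$, where $D=\diag(d_1\ge\dots\ge d_N)$. The matrix $A$ is similar to $H=D^{-1}U^T\Sigma UD^{-1}$, so
\[
\kappa(\Sigma)=\|H\|\,\|H^{-1}\|,\qquad \|H\|=\|W\Sigma W^T\|,\qquad H^{-1}=DU^T\Sigma^{-1}UD .
\]
We generate $U=[u_1,\dots,u_N]$ by Gram--Schmidt from a standard Gaussian matrix $G=[g_1,\dots,g_N]$ independent of $D$. The first $n$ columns are $U_n$ and $G_n$, and $D_n=\diag(d_1,\dots,d_n)$.

With probability arbitrarily close to one, for suitable $c$ and $C$,
\begin{equation}\label{S1}
\frac{c\sqrt N}{k+\nu}\le d_k\le\frac{C\sqrt N}{k+\nu}\qquad(1\le k\le N).
\end{equation}
For $L=N$ this is due to Szarek \cite{Sz}. The rectangular case follows by interlacing with the square matrices of sizes $N$ and $L$, together with the bound $d_1\le C\sqrt N/\nu$ of \cite{RV}. Under the assumptions of Theorem 2 we also have, in probability,
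\begin{equation}\label{S2}
\sum_kd_k^2\sim\frac N\nu,\qquad kd_k\sim\frac{2\sqrt N}{\pi}\quad\text{uniformly for $k\nu/N$ in compact subsets of }(0,\infty).
\end{equation}
The first relation holds because each diagonal entry of $(W^TW)^{-1}$ has law $1/\chi^2_\nu$. The second follows from the rigidity of the singular values of a square matrix \cite[Eq.\ (1.13)]{AEK} and interlacing, since $\nu=o(N/\nu)$. When estimating $H^{-1}$ we condition on $D$. We then treat it as deterministic and as satisfying (\ref{S1}), and also (\ref{S2}) where that applies.

\begin{lemma}\label{flag}
If $R$ is upper triangular and $Y$ is symmetric, then $\|D_nR^TYRD_n\|\le\|R\|^2\|D_nYD_n\|$.
\end{lemma}
\begin{proof}
The matrix $D_n^2$ is a nonnegative combination of the projections $P_k$ onto the first $k$ coordinates, and $RP_kR^T\preceq\|R\|^2P_k$. Hence $RD_n=D_nR'$ with $\|R'\|\le\|R\|$.
\end{proof}

Put $\Phi(Y)=N^{-1}\|D_nG_n^TYG_nD_n\|$. Applying the lemma to the triangular factor of $G_n$ and to its inverse gives
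\begin{equation}\label{red}
\frac{N}{\|G_n\|^2}\Phi(\Sigma^{-1})\le\|H^{-1}\|\le\frac{N}{s_{\min}(G_n)^2}\Phi(\Sigma^{-1})+2d_1d_n\|\Sigma^{-1}\| .
\end{equation}
W.h.p.\ the singular values of $G_n/\sqrt N$ lie within $\sqrt{n/N}+o(1)$ of $1$.

\begin{lemma}\label{dec}
Let $X$ be $N\times n$, $n\le N$, with independent centered Gaussian columns of covariance at most $2I$. If $\Sigma$ is a sign matrix and $\Delta$ is diagonal, then
\[
\E\|\Delta(X^T\Sigma X-\E X^T\Sigma X)\Delta\|\le C\sqrt N\,\|\Delta\|\,\|\Delta\|_F .
\]
\end{lemma}
\begin{proof}
Let $X'$ be an independent copy of $X$. Rotating the pair by $45^\circ$ shows that $X^T\Sigma X-X'^T\Sigma X'$ has the law of $X^T\Sigma X'+X'^T\Sigma X$. By Jensen's inequality it therefore suffices to bound $\E\|\Delta X^T\Sigma X'\Delta\|$ for standard Gaussian $X,X'$. Now apply Chevet's inequality $\E\|PXQ\|\le\|P\|\|Q\|_F+\|P\|_F\|Q\|$ twice.
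\end{proof}

We use two standard concentration facts \cite{Le}.
\begin{itemize}
\item[(G)] A standard Gaussian vector lies within distance $\sqrt{2\log(1/p)}+t$ of a given set of measure $p$ with probability at least $1-e^{-t^2/2}$.
\item[(H)] Let $Q=U_m^TYU_m$, with $m\le N/2$ and $Y$ a fixed sign matrix. If $\varphi$ is Lipschitz for the Frobenius norm, then $\log\E e^{\varphi(Q)-\E\varphi(Q)}\le C\,{\rm Lip}(\varphi)^2/N$. By a net argument, $\E\|Q-\E Q\|\le C\sqrt{m/N}$.
\end{itemize}

\section*{Lower Bound for Every $\Sigma$}

We need the following case of \cite[Theorem 3.3]{ALPT}. Let $X_1,\dots,X_N$ be independent centered vectors on the sphere of radius $\sqrt d$ in $\mathbb R^d$, whose one-dimensional marginals have bounded $\psi_1$ norm. If $d\ge C_0N$ for a large enough constant $C_0$, then w.h.p.\ $|\sum z_iX_i|^2\ge\frac12d|z|^2$ for all $z$.

Let $P$ and $B$ be independent standard Gaussian matrices of sizes $N\times J$ and $N\times K$, with rows $p_i$ and $b_i$. The vectors $X_i=\sqrt{JK}\,p_i\otimes b_i/(|p_i||b_i|)$ qualify. Indeed, the subgaussian moment bound on each of the two spheres shows that a marginal has $L^s$ norm at most $Cs$. So if $JK\ge C_0N$, then w.h.p.
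\begin{equation}\label{KR}
\|P^TYB\|_F^2\ge\tfrac12\sum_iy_i^2|p_i|^2|b_i|^2\qquad\text{for every }Y=\diag(y_i).
\end{equation}

First let $P^T$ and $B^T$ be two disjoint sets of $\lfloor N/2\rfloor$ rows of $W$. Then $P^T\Sigma B$ is a block of $W\Sigma W^T$, of Frobenius norm at least $cN|x|$. Hence
\[
\|H\|\ge c\sqrt N\,|x|\qquad\text{for every }\Sigma .
\]
Next let $G_n=[P,B]$, with $J=\lceil\nu/4+4C_0\rceil$ and $K=\lceil\max(\nu/4,C_0N/J)\rceil$. For large $N$ we have $n=J+K\le N$. By (\ref{red}) and (\ref{KR}),
\[
\|H^{-1}\|\ge\frac{c\,d_Jd_n}{N}\|P^T\Sigma^{-1}B\|\ge\frac{c\,d_Jd_n}{N\sqrt J}\Big(\sum_ix_i^{-2}|p_i|^2|b_i|^2\Big)^{1/2}.
\]
Multiplying the two bounds and using Cauchy--Schwarz removes $\Sigma$:
\[
\kappa(\Sigma)\ge\frac{c\,d_Jd_n}{\sqrt{NJ}}\sum_i|p_i||b_i|\ge c\,d_Jd_n\sqrt{NK}\ge\frac{cN^{3/2}}{\nu\sqrt K}.
\]
As $K$ has order $\max(\nu,N/\nu)$, this is the lower bound for $\kappa_{\rm real}$, and hence for $\kappa_{\rm sign}$.

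For positive $\Sigma$ we have w.h.p.\ $\|H\|\ge\tr H/N\ge\frac12\sum x_i$, and always $\|H^{-1}\|\ge d_1^2\sum U_{i1}^2/x_i$. Thus $\kappa(\Sigma)\ge\frac12d_1^2(\sum|U_{i1}|)^2\ge cN^2/\nu^2$. By (\ref{S1}), $\Sigma=I$ attains this order.

\medskip
Comment: If $\Sigma$ is fixed in advance, then $\|P^T\Sigma^{-1}B\|_F^2$ is, given $P$, a nonnegative Gaussian quadratic form. It exceeds a small multiple of its mean with probability close to one. We can then dispense with (\ref{KR}) and take $J=K=\lceil\nu/4\rceil$, which gives $\kappa(\Sigma)\ge c(N/\nu)^{3/2}$. So for $\nu=o(\sqrt N)$ a nearly optimal $\Sigma$ must depend on $W$.

\section*{Lower Bound for Sign Matrices}

In this section $\nu\to\infty$ and $\nu=o(\sqrt N)$. We bound the two factors of $\kappa$ for all $2^N$ sign matrices at once.

\subsection*{The largest eigenvalue}

Deleting rows of $W$ cannot increase $\|W\Sigma W^T\|$, so in this subsection we take $L=N$. Fix an integer $p$. By the Marchenko--Pastur moment formula \cite{NS}, uniformly over sign matrices,
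\[
N^{-2p-1}\tr(W\Sigma W^T)^{2p}=\sum_\pi(\tr\Sigma/N)^{\#\{\text{blocks of $\pi$ of odd size}\}}+o_P(1),
\]
where $\pi$ runs over the noncrossing partitions of $2p$ points. Every exponent is even. The sum is therefore at least $\mathcal C_p=\frac1{2p+1}\binom{3p}{p}$, the number of such partitions with all blocks of even size.

Thus, for each $\Sigma$, with probability at least $1/2$ we have $\|W\|\le3\sqrt N$ and the Schatten norm satisfies $\|W\Sigma W^T\|_{2p}\ge N(N\mathcal C_p/2)^{1/2p}$. By (G) and a union bound, w.h.p.\ $W$ is within Frobenius distance $2\sqrt N$ of each of these $2^N$ sets. Such a displacement changes the Schatten norm by at most $16N$. Since $\|\cdot\|\ge N^{-1/2p}\|\cdot\|_{2p}$ and $\mathcal C_p^{1/2p}\to3\sqrt3/2$,
\begin{equation}\label{toplow}
\min_\Sigma\|H\|\ge\Big(\frac{3\sqrt3}2-o_P(1)\Big)N .
\end{equation}

\subsection*{The smallest eigenvalue}

Fix $\alpha>\ln2$ and put $\tau^2=1/(2\alpha\nu)$. By (\ref{S1}) and (\ref{S2}) we can take $J$ of order $\nu$ with $\sum_{j\le J}d_j^2/(2\tau^2)\ge\alpha'N$ for some fixed $\alpha'>\ln2$. Let $n=\lfloor N\nu^{-1/4}\rfloor$ and
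\[
\widetilde G=[u_1,\dots,u_J,\,g_{J+1}/\sqrt N,\dots,g_n/\sqrt N].
\]
Then $\|\widetilde G\|=1+o_P(1)$. By Lemma \ref{flag}, $\|D_n\widetilde G^T\Sigma\widetilde GD_n\|\le\|\widetilde G\|^2\|H^{-1}\|$. If the left side is at most $\tau$, then so is the length of each of its rows, so
\[
\sum_{k=J+1}^nd_k^2\,(u_j^T\Sigma g_k)^2\le\frac{N\tau^2}{d_j^2}\qquad(j\le J).
\]
The numbers $u_j^T\Sigma g_k$ are independent standard normals. By Chernoff's bound, the $j$th inequality has probability at most
\[
\exp\Big\{\frac{d_j^2}{2\tau^2}-\frac12\sum_{k=J+1}^n\log\Big(1+\frac{d_j^4d_k^2}{N\tau^4}\Big)\Big\}\le\exp\Big\{-(1-o(1))\frac{d_j^2}{2\tau^2}\Big\}.
\]
Here we used (\ref{S2}) and $\int_0^\infty\log(1+K^2/k^2)\,dk=\pi K$, with $K=2d_j^2/(\pi\tau^2)$, which has order $N/\nu$. The product over $j\le J$ is $o(2^{-N})$. Letting $\alpha\downarrow\ln2$ gives
\begin{equation}\label{botlow}
\min_\Sigma\|H^{-1}\|\ge(1-o_P(1))(2\nu\ln2)^{-1/2}.
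\end{equation}
Together, (\ref{toplow}) and (\ref{botlow}) give the lower bound in Theorem 2.

\section*{Construction of the Signs}

\begin{prop}
Suppose $\delta=\nu/\sqrt N\to0$, and define $\Phi$ with $n=\lfloor N\nu^{-1/4}/10\rfloor$. Take minima over sign matrices with $|\tr\Sigma|\le1$.
\begin{itemize}
\item[(a)] $\min\Phi(\Sigma)=O_P(\nu^{-1/2})$.
\item[(b)] If also $\nu\to\infty$, then for each fixed $\alpha\in(0,\ln2)$ we have $\min\Phi(\Sigma)\le(1+o_P(1))\tau$, where $\tau^2=1/(2\alpha\nu)$.
\end{itemize}
\end{prop}

A single row of $G_n$ contributes $O_P(N^{-1}\sum d_k^2)=O_P(1/\nu)$ to $\Phi$. For odd $N$ we can therefore set one row aside. So we assume that $N$ is even and consider only sign matrices of trace zero.

For each $\Sigma$ we define a tilted law of $G_n$ under which $\Phi(\Sigma)$ is small. We then show that the average of these laws is close enough to the Gaussian law.

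\subsection*{The tilted ensemble}

Put
\[
m=\lceil\delta^{1/4}\sqrt N\rceil,\qquad r=\delta^3\sqrt{m/N},\qquad\omega=m^2r^2 .
\]
Then $\nu=o(m)$, $m^2=o(N)$ and $\omega=o(\delta^6\sqrt N)$. For $j\le m<k\le n$ let
\[
K_j=\frac{2d_j^2}{\pi\tau^2}+\frac{\eta N\nu^{1/2}}{(j+\nu)^{3/2}},\qquad t_{jk}=\frac{K_j^2}{K_j^2+k^2},\qquad\bar\alpha=\frac{\pi}{4N}\sum_jK_j .
\]
In case (a) the first term of $K_j$ is omitted and $\eta$ is a small absolute constant, chosen below. Then $\bar\alpha\le\pi\eta/2$ and $K_j\le\eta N$. In case (b) we fix $\eta$ so small that $\limsup\bar\alpha<\ln2$, and we have $\max K_j=o(N)$.

A sum over $k$ of an increasing function of $t_{jk}$ is at most the corresponding integral. We use
\begin{equation}\label{int}
\int_0^\infty\!\!\frac{dx}{1+x^2}=\frac\pi2,\quad\int_0^\infty\!\!\frac{dx}{(1+x^2)^2}=\frac\pi4,\quad-\int_0^\infty\!\log\Big(1-\frac s{1+x^2}\Big)dx=\pi(1-\sqrt{1-s}),
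\end{equation}
the last for $|s|\le1$. In particular $\sum t_{jk}\le2\bar\alpha N$ and $\sum t_{jk}^2\le\bar\alpha N$.

Let $T_k=\diag(t_{1k},\dots,t_{mk})$, $\gamma_k=\tr T_k/N$ and $\widetilde T_k=\Sigma U_mT_kU_m^T\Sigma$. The tilted law is defined in two stages.
\begin{enumerate}
\item Condition $G_m$ on $\|M\|\le r$, where $M=U_m^T\Sigma U_m$.
\item Given $G_m$, draw $g_{m+1},\dots,g_n$ as independent centered Gaussians with covariances
\[
V_k=(1+\gamma_k)(I-\widetilde T_k)(I-\gamma_k\widetilde T_k)^{-1}.
\]
\end{enumerate}
The terms in $\gamma_k$ make up for the length that $g_k$ would otherwise lose. Let $\rho_\Sigma$ be the density of this law with respect to the Gaussian law, and let $\ell_\Sigma=1\{\|M\|\le r\}/\Prob(\|M\|\le r)$ be its first-stage factor.

The density of $M$ is proportional to $\det(I-M^2)^{N/4-(m+1)/2}$ \cite{Mu}, which decreases along rays. By (H), $\|M\|\le C\sqrt{m/N}$ with probability at least $1/2$. Scaling this ball down to radius $r$ gives
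\begin{equation}\label{ell}
\ell_\Sigma\le\exp\{Cm^2\log(1/\delta)\}=e^{o(N)}.
\end{equation}

\begin{lemma}\label{plant}
Under the tilted law, w.h.p.\ $\Phi(\Sigma)\le\phi$. Here $\phi=C\nu^{-1/2}$ in case (a), and $\phi=(1+\varepsilon)\tau$ for any fixed $\varepsilon>0$ in case (b).
\end{lemma}
\begin{proof}
The triangular factor of $G_m$ is independent of $U_m$ and is not tilted. By Lemma \ref{flag} we may replace $G_m/\sqrt N$ by $U_m$, at the cost of a factor $1+o_P(1)$. Split the resulting matrix into blocks after index $m$.

The upper left block has norm at most $d_1^2r=o(\nu^{-1/2})$. For the lower right block, $V_k\preceq2I$ and $|\tr\Sigma V_k|\le2m$. Lemma \ref{dec} then bounds its expected norm by $C\sqrt N/m^{3/2}\le C\delta^{1/8}\nu^{-1/2}$.

Given $G_m$, the off-diagonal block $X$ has independent centered normal entries, with
\[
\E X_{jk}^2\le(1+o(1))\frac{d_j^2\,k^2d_k^2}{N(k^2+K_j^2)}\le\frac{Cd_j^2}{K_j^2}\le\frac{Cm}{N\nu}=:\sigma_*^2 .
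\]
Its row sums $\sigma_j^2=\sum_k\E X_{jk}^2$ satisfy $\sigma_j^2\le Cd_j^2/K_j\le C/\sqrt{\nu(j+\nu)}$. In case (b) this is at most $\tau^2$ once $j/\nu$ exceeds a large constant. For the other $j$, $K_j$ has order $N/\nu$, and (\ref{S2}) with dominated convergence gives $\sigma_j^2\le(1+o(1))2d_j^2/(\pi K_j)\le(1+o(1))\tau^2$.

For a unit vector $v\in\mathbb R^m$, the length $|X^Tv|$ has mean at most $\max\sigma_j$ and Gaussian tails on the scale $\sigma_*$. A fine net therefore gives $\|X\|\le(1+\varepsilon/2)\max\sigma_j+C_\varepsilon\sigma_*\sqrt m$ w.h.p. Finally, $\sigma_*^2m=o(1/\nu)$.
\end{proof}

\subsection*{Pairs of sign matrices}

For two sign matrices $\Sigma,\Sigma'$ put $q=\tr(\Sigma\Sigma')/N$ and $Q=U_m^T\Sigma\Sigma'U_m$. Let $V_k'$ be the covariance for $\Sigma'$. With $B_k=\widetilde T_k(I-\widetilde T_k)^{-1}$ we have
\[
V_k^{-1}+V_k'^{-1}-I=\frac{1-\gamma_k}{1+\gamma_k}(I+B_k+B_k').
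\]
The Gaussian integral over $g_k$ in $\E[\rho_\Sigma\rho_{\Sigma'}\mid G_m]$ is therefore
\[
(1-\gamma_k^2)^{-N/2}\det(I-\gamma_kT_k)\det(I-T_kQT_kQ)^{-1/2}.
\]
The first two factors are at most $\exp(-N\gamma_k^2/2+N\gamma_k^4)$, and $N\sum\gamma_k^4=o(1)$. Hence
\begin{equation}\label{pair}
\E[\rho_\Sigma\rho_{\Sigma'}\mid G_m]\le\ell_\Sigma\ell_{\Sigma'}\,e^{\Psi(Q)-\Psi_0+o(1)},
\end{equation}
where, with $Y_k=T_k^{1/2}QT_k^{1/2}$ and $w_{jl}=\sum_kt_{jk}t_{lk}$,
\[
\Psi(Q)=-\frac12\sum_k\log\det(I-Y_k^2)=\sum_k\sum_{i\ge1}\frac{\tr Y_k^{2i}}{2i},\qquad\Psi_0=\frac1{2N}\sum_{j,l}w_{jl}.
\]
H\"older's inequality gives $\tr Y_k^{2i}\le\|Q\|^{2i}\tr T_k^{2i}$, so $\Psi(Q)\le\Psi(I)$. By (\ref{int}),
\begin{equation}\label{psi}
\Psi(qI)\le2\bar\alpha N\big(2-\sqrt{1+q}-\sqrt{1-q}\big).
\end{equation}
Put $a=N^{-1}\sum w_{jj}\le\bar\alpha$. Since $(w_{jl})$ is positive semidefinite, $\Psi_0\le am/2$ and $\sum w_{jl}^2\le a^2N^2$.

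\begin{lemma}\label{near}
There are absolute constants $c_0>0$ and $q_0\in(0,1/4)$ such that the following holds for any array $t_{jk}\in[0,1)$ with $a\le\ln2$ and $\max w_{jj}\le c_0N$. Uniformly in $|q|\le q_0$,
\[
\E\big[\ell_\Sigma\ell_{\Sigma'}e^{\Psi(Q)-\Psi_0};\ \|Q\|\le2q_0\big]\le\exp\big\{(\tfrac23a+o(1))Nq^2+C(a+\omega)+o(1)\big\}.
\]
\end{lemma}
\begin{proof}
\emph{The joint density.} Put $h=(m+1)/2$, $z_\pm=N(1\pm q)/8$ and $M'=U_m^T\Sigma'U_m$. The rows of $U_m$ on which $(\Sigma,\Sigma')$ has signs $(s,s')$ number $2z_{s\cdot s'}$. Their Gram matrix is $(I+sM+s'M'+ss'Q)/4$. These four Gram matrices have the matrix Dirichlet law \cite{Mu}. With $\Gamma_m$ the multivariate gamma function, the densities of $(M,M',Q)$ and of $M$ are
\begin{align*}
F(M,M',Q)&=16^{-mh}\,\Gamma_m(\tfrac N2)\prod_{s,s'=\pm}\frac{\det\big(\frac14(I+sM+s'M'+ss'Q)\big)^{z_{s\cdot s'}-h}}{\Gamma_m(z_{s\cdot s'})},\\
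f(M)&=2^{-mh}\frac{\Gamma_m(N/2)}{\Gamma_m(N/4)^2}\det\big(\tfrac14(I-M^2)\big)^{N/4-h}.
\end{align*}
Write $F(0,0,Q)=R_qf(0)^2\pi_q(Q)$, where $\pi_q$ is a probability density. The matrix beta integral gives
\[
R_q=2^{mN/2-mh}\frac{\Gamma_m(N/4)^4}{\Gamma_m(N/2)\Gamma_m(N/2-2h)}\prod_\pm\frac{\Gamma_m(2z_\pm-h)}{\Gamma_m(z_\pm)^2}.
\]
For $z$ of order $N$ and $i=0,1,2$, Stirling's series reads
\[
\log\Gamma_m(z-ih)={\rm const}_m+m\big(z-ih-\tfrac h2\big)\log z-mz+\frac{(3i^2+3i+1)m^3}{24z}+O\Big(\frac{m^2}N\Big).
\]
On substitution, the terms of order $m^3/N$ that are free of $q$ cancel, and
\begin{equation}\label{Rq}
\log R_q=-\frac{mh}2\log(1-q^2)+\frac{m^3q^2}{N(1-q^2)}+O\Big(\frac{m^2}N\Big)=o(1)(1+Nq^2).
\end{equation}
Moreover, $\pi_q$ is the law of $U'^T\Sigma_qU'$. Here $U'$ is a uniform $m$-frame in dimension $N'=N-2m-2$, and $\Sigma_q$ is a sign matrix of trace $Nq$. So (H) applies to $\pi_q$. Its mean is $\bar qI$ with $\bar q=Nq/N'$, and we put $\widehat Q=Q-\bar qI$.

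\emph{The effect of the radius $r$.} Now let $M,M',Q$ be independent, with $Q\sim\pi_q$ and with $M,M'$ drawn from $f$ conditioned on the ball of radius $r$. The expectation in the lemma equals
\[
R_q\,\E\big[e^{\Xi+\Psi(Q)-\Psi_0};\ \|Q\|\le2q_0\big],\qquad e^\Xi=\frac{F(M,M',Q)f(0)^2}{F(0,0,Q)f(M)f(M')}.
\]
Put $M_\pm=M\pm M'$. Then
\[
\frac{F(M,M',Q)}{F(0,0,Q)}=\prod_\pm\det\big(I-((I\pm Q)^{-1}M_\pm)^2\big)^{z_\pm-h}.
\]
In an eigenbasis of $Q$, the inequality $1/(xy)\ge3-x-y$ for $x,y>0$ gives
\[
\tr((I\pm Q)^{-1}M_\pm)^2\ge\tr M_\pm^2\mp2\tr QM_\pm^2 .
\]
Also $f(0)/f(M)\le\exp\{\frac N4(\tr M^2+mr^4)\}$, and $Nmr^4\le\omega$. With $S=2\sum_\pm\pm(z_\pm-h)M_\pm^2$ we obtain
\begin{align*}
\Xi&\le\sum_\pm\Big(h\mp\frac{Nq}8\Big)\tr M_\pm^2+\omega+\tr QS\\
&\le CN|q||\tr MM'|+o(1)Nq^2+C\omega+\tr\widehat QS .
\end{align*}
The second line uses $\tr M_+^2-\tr M_-^2=4\tr MM'$ and $mr^2=o(1)$.

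The law of $M$ is even and $cN$-strongly log-concave, so it has the concentration stated in (H) \cite{Le}. Since $\|M'\|_F^2\le mr^2=o(1)$, it follows that
\[
\log\E e^{CN|q||\tr MM'|}=o(1)(1+Nq^2).
\]
Since $\|S\|_F^2\le CN^2mr^4\le CN\omega$, (H) gives $\log\E_Qe^{4\tr\widehat QS}\le C\omega$ for every $M,M'$.

\emph{The function $\Psi$.} For $\|Q\|\le1/2$, using $Q_{jj}^2\le\frac54\bar q^2+5\widehat Q_{jj}^2$,
\[
\Psi(Q)\le\tfrac58aN\bar q^2+\sum_{j<l}w_{jl}Q_{jl}^2+\tfrac52\sum_jw_{jj}\widehat Q_{jj}^2+aN\|Q\|^4 .
\]
We apply H\"older's inequality in $Q$, with exponent $4$, to the last three terms and $\tr\widehat QS$.

For the off-diagonal term, reveal the columns of $U'$ one at a time. Each is uniform on the unit sphere of a space of dimension at least $N'-m$. Therefore
\[
\E\exp\Big(\sum_{j<l}c_{jl}Q_{jl}\Big)\le\exp\Big(\frac{\sum c_{jl}^2}{2(N'-m)}\Big).
\]
Averaging over independent $c_{jl}\sim N(0,8w_{jl})$ gives, for small $c_0$,
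\[
\frac14\log\E e^{4\sum_{j<l}w_{jl}Q_{jl}^2}\le-\frac18\sum_{j<l}\log\Big(1-\frac{8w_{jl}}{N'-m}\Big)\le\Psi_0+Ca+o(1).
\]
The same averaging, starting from (H), bounds the contribution of the diagonal term by $Ca$.

For the last term put $\zeta=\sqrt N(\|\widehat Q\|-\E\|\widehat Q\|)_+$, which is subgaussian by (H). On the event $\|Q\|\le2q_0$ we have $\zeta\le4q_0\sqrt N$, and so
\[
aN\|Q\|^4\le Ca\big(q_0^2Nq^2+m^2/N+q_0^2\zeta^2\big).
\]
For small $q_0$ this contributes at most $\frac1{24}aNq^2+Ca+o(1)$. Adding the contributions to (\ref{Rq}) proves the lemma.
\end{proof}

Larger overlaps need only exponential accuracy.

\begin{lemma}\label{far}
In case (b), for $p=1,2$ and uniformly in $q$, we have $\log\E e^{p\Psi(Q)}\le p\Psi(qI)+o(N)$. This remains true, uniformly in $\theta\in[0,1]$, if every $K_j$ is multiplied by $\theta$.
\end{lemma}
\begin{proof}
Fix $s\in(0,1)$. The power series for $\Psi$ and (\ref{int}) give
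\[
\Psi(Q)-\Psi(sQ)\le\Psi(I)-\Psi(sI)\le CN\sqrt{1-s}.
\]
On $\|Q\|\le1$ the gradient of $\Psi(sQ)$ lies between the matrices $\pm(1-s)^{-1}\sum T_k$. So its trace norm is $O(N)$, and its squared Frobenius norm is $O(\sum K_j^2)=o(N^2)$. By (H), $\log\E e^{p\Psi(sQ)}\le p\Psi(sqI)+o(N)$. Now let $s\uparrow1$.
\end{proof}

\subsection*{The second moment}

In case (b) we need a truncation. Let $\rho^\theta_\Sigma$ be the density obtained by multiplying every $K_j$ by $\theta$. For each of the at most $N$ possible overlaps $q$, put $\theta(q)=\frac12(\sqrt{1+q}+\sqrt{1-q})$. We claim that under the tilted law, w.h.p.,
\begin{equation}\label{trunc}
\rho_\Sigma\le\rho_\Sigma^\theta\exp\{\bar\alpha N(1-\theta)^2+N^{3/4}\}\qquad\text{for all these values of }\theta .
\end{equation}
Given $G_m$, the two covariances of $g_k$ commute. Hence $\log(\rho_\Sigma/\rho_\Sigma^\theta)$ is a sum of independent terms $\frac12((y-1)\chi_1^2-\log y)$, where $y$ is a ratio of eigenvalues. In the direction $\Sigma u_j$ we have $y=(1+O(\gamma_k))(1-(1-\theta^2)t_{jk})$. In the other directions $y=1+O(\gamma_k)$. By (\ref{int}) the mean of the sum is at most
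\[
\frac12\sum_jK_j\Big(\pi(1-\theta)-\frac\pi2(1-\theta^2)\Big)+O(m)=\bar\alpha N(1-\theta)^2+O(m).
\]
As $\sum(y-1)^2=O(N)$, Bernstein's inequality and a union bound prove the claim.

Let $\mathcal E_\Sigma$ be the event $\Phi(\Sigma)\le\phi$, intersected in case (b) with (\ref{trunc}). Put $k_0=\lceil\sqrt N\rceil$, and average over the sign matrices of trace zero:
\[
Z=\mathop{\rm avg}_\Sigma\rho_\Sigma1_{\mathcal E_\Sigma},\qquad Z_0=\mathop{\rm avg}_\Sigma\E[\rho_\Sigma\mid G_{k_0}].
\]
Then $\E Z_0=1$, and $\E Z=1-o(1)$ by Lemma \ref{plant} and (\ref{trunc}).

\begin{lemma}\label{second}
$\E Z^2\le Ce^{C\omega}$ and $\E Z_0^2\le(1+o(1))e^{C\omega}$.
\end{lemma}
\begin{proof}
For independent uniform $\Sigma,\Sigma'$ the overlap $q$ has probability $\binom{N/2}{N(1+q)/4}^2/\binom N{N/2}$. By Stirling's formula this is at most $CN^{1/2}e^{-N\mathcal I(q)}$, and at most $CN^{-1/2}e^{-N\mathcal I(q)}$ if $|q|\le\frac12$, where
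\[
\mathcal I(q)=\sum_{i\ge1}\frac{q^{2i}}{2i(2i-1)}\ge\frac{q^2}2 .
\]
Thus $\E e^{0.47Nq^2}\le C$. By Jensen's inequality, $\E e^{o(1)Nq^2}=1+o(1)$.

Consider first the event $\{|q|\le q_0,\ \|Q\|\le2q_0\}$. Since $\frac23\ln2<0.47$, (\ref{pair}) and Lemma \ref{near} bound its contribution to $\E Z^2$ by $Ce^{C\omega}$. The variable $Z_0$ corresponds to setting $t_{jk}=0$ for $k>k_0$. Then $a\le mk_0/N\to0$, and the contribution is at most $(1+o(1))e^{C\omega}$.

By (H), the complementary event has probability at most $e^{-c_1N}$ for an absolute constant $c_1$. By (\ref{ell}) its contribution is at most $\exp\{\Psi(I)-c_1N+o(N)\}$. For $Z_0$,
\[
\Psi(I)\le\frac12\sum_j\sum_{k\le k_0}\log(1+K_j^2/k^2)\le C\sum_j\sqrt{K_jk_0}\le C\sqrt{mk_0N}=o(N).
\]
For $Z$ in case (a), $\Psi(I)\le\pi\eta N$, and we take $\eta=\min(c_0,c_1/4,1/4)$. In both cases the contribution is $o(1)$.

There remains $Z$ in case (b). Suppose $|q|\le q_0$. Then $\Psi(qI)\le\frac12aNq^2/(1-q^2)\le0.47Nq^2$. By Cauchy--Schwarz, (H) and Lemma \ref{far}, the event $\|Q\|>2q_0$ contributes at most $e^{0.47Nq^2-cN}$. This averages to $o(1)$.

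Suppose $|q|>q_0$, and apply (\ref{trunc}) with $\theta=\theta(q)$ to both $\Sigma$ and $\Sigma'$. By (\ref{ell}), (\ref{pair}), (\ref{psi}) and Lemma \ref{far},
\begin{align*}
\frac1N\log\E[\rho_\Sigma1_{\mathcal E_\Sigma}\rho_{\Sigma'}1_{\mathcal E_{\Sigma'}}]&\le2\bar\alpha(1-\theta)^2+4\bar\alpha\theta(1-\theta)+o(1)\\
&=\bar\alpha\big(1-\sqrt{1-q^2}\big)+o(1).
\end{align*}
We compare this with the known entropy inequality \cite{Lin}
\[
\mathcal I(q)\ge\ln2\,\big(1-\sqrt{1-q^2}\big).
\]
To check it, note that the ratio of the coefficients of $q^{2i}$ in $1-\sqrt{1-q^2}$ and in $\mathcal I(q)$ is $2i\binom{2i}i4^{-i}$, which increases with $i$. So the coefficients of the difference of the two sides change sign once, from positive to negative, and they sum to zero. Since $\limsup\bar\alpha<\ln2$, the overlaps $|q|>q_0$ contribute $o(1)$.
\end{proof}

\subsection*{From positive to high probability}

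If $Z>0$, then $\min\Phi(\Sigma)\le\phi$. Suppose we add to $G_n$ a matrix of Frobenius norm $t\le\sqrt N$ whose first $k$ columns vanish. W.h.p.\ this changes every $\Phi(\Sigma)$ by at most
\begin{equation}\label{move}
Cd_1d_{k+1}\,t/\sqrt N .
\end{equation}
By passing to subsequences we may treat two ranges of $\nu$ separately.

Let $\nu>N^{2/5}$. Lemma \ref{second} and Cauchy--Schwarz give $\Prob(Z>0)\ge ce^{-C\omega}$. By (G), $G_n$ is at distance $O_P(\sqrt{1+\omega})$ from this event. With $k=0$, the error (\ref{move}) is
\[
\nu^{-1/2}\,O_P\Big(\sqrt{(1+\omega)N/\nu^3}\Big)=o_P(\nu^{-1/2}),
\]
because $N/\nu^3\to0$ and $\omega N/\nu^3\le\delta^3$.

Let $\nu\le N^{2/5}$. Now $\omega\to0$, so $Z_0\to1$ in $L^2$. We have $\E[Z\mid G_{k_0}]\le Z_0$, and the two means differ by $o(1)$. Hence $\E[Z\mid G_{k_0}]\to1$ in probability. Also $\E[Z^2\mid G_{k_0}]=O_P(1)$, so $1/\Prob(Z>0\mid G_{k_0})=O_P(1)$. Apply (G) to the columns after $k_0$ only. The distance is $O_P(1)$, and with $k=k_0$ the error (\ref{move}) is $O_P(1/\nu)$.

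In both ranges the error is $O_P(\nu^{-1/2})$, and it is $o_P(\nu^{-1/2})$ if $\nu\to\infty$. This proves the Proposition.

\section*{Condition Number of the Construction}

For every sign matrix, w.h.p.\ $\|H\|\le\|W\|^2\le9N$. To finish Theorem 1 we may pass to a subsequence on which $\nu/\sqrt N$ either tends to zero or is bounded below.

In the first case let $\Sigma$ be the minimizer in the Proposition. Since $d_1d_n\le C\nu^{-3/4}$, (\ref{red}) gives $\|H^{-1}\|=O_P(\nu^{-1/2})$. In the second case fix any sign matrix with $|\tr\Sigma|\le1$ and take $n=\lfloor N/10\rfloor$. Lemma \ref{dec} and (\ref{red}) give $\|H^{-1}\|=O_P(\sqrt N/\nu^{3/2})$. This proves Theorem 1.

Under the assumptions of Theorem 2 we have $n=o(N)$. Part (b) of the Proposition and (\ref{red}) show that the minimizer satisfies
\begin{equation}\label{botup}
\|H^{-1}\|\le(1+o_P(1))(2\nu\ln2)^{-1/2}.
\end{equation}
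It remains to check that this choice of signs does not enlarge $\|H\|$. The minimizer depends only on $D$ and $G_n$. Since $1/d_n=o_P(\sqrt N)$, replacing the first $n$ rows and columns of $H$ by zeros changes it by $o_P(N)$ in norm.

The remaining block is determined by $D$ and by the compression of $\Sigma$ to the orthogonal complement of $G_n$, written in an independent uniform basis. That compression has norm at most one, and at most $\lceil N/2\rceil$ of its eigenvalues differ from $-1$. Its ordered eigenvalues are therefore dominated by those of the compression of a fixed sign matrix $\Sigma_0$ with $\lceil N/2\rceil+n$ plus signs. So the largest eigenvalue of the block is stochastically at most
\[
\lambda_{\max}(W\Sigma_0W^T)=\max_{|v|=1}\max_{y}\min_{y'}\big(2v^TXy-|y|^2+2v^TX'y'+|y'|^2\big),
\]
where $X$ and $X'$ are independent Gaussian matrices with $(\frac12+o(1))N$ columns each.

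We apply the Slepian--Gordon comparison \cite{Go,TOH} first to $X$ and then to $X'$. Each application replaces a form $v^TXy$ by $|y|\,g^Tv+\xi^Ty$, with independent standard Gaussian vectors $g$ and $\xi$, and costs a factor $2$ in the upper tail. Optimizing over $y$ and $y'$ gives
\[
\Prob(\lambda_{\max}>t)\le4\,\Prob\Big(\max_{|v|=1}\big[(|\xi|+g^Tv)_+^2-(|\xi'|-g'^Tv)_+^2\big]\ge t\Big).
\]
Divided by $N$, the last maximum converges in probability to
\[
\max_{s^2+s'^2\le1}\big[(2^{-1/2}+s)_+^2-(2^{-1/2}-s')_+^2\big]=\max_\vartheta\,(2\sin\vartheta+\sin2\vartheta)=\frac{3\sqrt3}2 .
\]
The same argument applies to $-\Sigma$. Thus $\|H\|\le(3\sqrt3/2+o_P(1))N$, which with (\ref{botup}) proves Theorem 2.

\section*{Special Cases}

For square $W$ there are three orders of magnitude. The best positive $\Sigma$ gives $N^2$, the best $\Sigma$ fixed in advance gives $N^{3/2}$, and the best $\Sigma$ of all gives $N$.

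For $\nu=\lfloor N^s\rfloor$ the optimal exponent is $1-s/2$ when $s\le1/2$ and $3(1-s)/2$ when $s\ge1/2$. Knowing $W$ therefore improves the order of magnitude exactly when $L-N=o(\sqrt N)$.

Under the assumptions of Theorem 2, (\ref{botlow}) and (\ref{botup}) also give the widest gap around zero that signs can open:
\[
\max_{x\in\{\pm1\}^N}\ \min_i|\lambda_i|=(1+o_P(1))\sqrt{2\nu\ln2}.
\]

\section*{Future Work}

We have treated real $W$ only. We have not determined the leading constant for $\kappa_{\rm real}$, nor that for $\kappa_{\rm sign}$ outside the range of Theorem 2. We do not know whether signs of the optimal order can be found in polynomial time when $\nu=o(\sqrt N)$.

\end{document}
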